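# The Price of Truncation: How Far Top-H Decoding Can Fall from the Best Creativity–Coherence Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-H decoding heats the next-token distribution to a temperature $T$ and truncates it to at most a fraction $\alpha$ of its entropy. We ask how much more likely the text could be under any other sampler with the same entropy. The **price** of a decoder is the worst-case ratio between its log-loss and this optimum. We first prove an inequality for truncated distributions, which implies that a prefix retaining a fraction $a$ of the entropy of $p$ retains mass at least $\|p\|_{1/a}$. For a single token at $T=1$, every prefix truncation has price at most $\mathbf{4/3}$, and this constant is sharp. We then present **filled top-H**, which admits the boundary token fractionally so that the entropy budget is spent exactly. For every $T\ge1$, its price is exactly $1+(1-\alpha)T$ on independent tokens and exactly $\max\{1/\alpha,T\}$ on arbitrary autoregressive models. No token-level rule that spends the same budget does better. In particular, the autoregressive guarantee is unaffected by heating up to the critical temperature $1/\alpha$. Finally, at the default $\alpha=0.4$, solving the optimization problem behind top-H exactly raises the single-token price from $4/3$ to $2$.

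## 1 Introduction

A decoder for a language model should produce text that is both varied and plausible. Baghaei Potraghloo et al. (2025) formalize this goal as *entropy-constrained mass maximization* (ECMM): choose a token set of largest probability whose renormalized distribution has at most a fraction $\alpha$ of the original entropy. Their decoder, top-H, is a greedy heuristic for ECMM. With log-likelihood as the measure of coherence, they observe that top-H with $\alpha=0.4$ is comparatively stable at temperatures up to $2.5$.

ECMM compares a truncation only with other truncations of the same step. A sampler has three further freedoms. It can reweight tokens, it can move entropy from one position to another, and it can steer the text toward contexts where entropy costs little likelihood. We determine how much these freedoms are worth.

**Our Contributions.** We compare a decoder with the best of all distributions over texts that have at least its entropy. The ratio of the two log-losses, maximized over models, is the decoder's **price**. Our upper bounds rest on a new entropy inequality for truncations (Theorem 1). They require no assumption on the vocabulary size, the text length or the shape of the distributions.

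The inequality gives the sharp constant $4/3$ for the class of prefix rules, which contains top-$k$, top-$p$, min-$p$ and top-H. It also gives a coherence guarantee for top-H as published, governed by the product $\alpha T$ (Theorem 3). For **filled top-H**, which differs from top-H only at the boundary token, we obtain Table 1. Its last two rows are optimal among all token-level rules that spend the same budget.

| Class of models | $1\le T\le 1/\alpha$ | $T>1/\alpha$ |
|---|---|---|
| Single token, $\alpha\le 1/2$ | $4/(4-T)$ | $\Theta_\alpha(\sqrt T)$ |
| Single token, $\alpha> 1/2$ | $1/(1-\alpha(1-\alpha)T)$ | $\Theta_\alpha(\sqrt T)$ |
| Independent tokens | $1+(1-\alpha)T$ | $1+(1-\alpha)T$ |
| Autoregressive | $1/\alpha$ | $T$ |

*Table 1: The price of filled top-H. All entries other than $\Theta_\alpha(\sqrt T)$ are exact.*

## 2 Related Work

### 2.1 Truncation and Entropy-Based Sampling

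Top-$k$ (Fan et al., 2018), top-$p$ (Holtzman et al., 2020), min-$p$ (Nguyen et al., 2024) and top-H all keep a prefix of the sorted vocabulary. Khanbayov and Kurban (2026) study such rules as one nested class. Davoodi et al. (2026) recover the Lagrangian relaxation of ECMM from a transport objective.

For top-H itself, Baghaei Potraghloo et al. (2025) prove that entropy increases along prefixes, and they analyze the greedy gap under a Zipf assumption. Their monotonicity proof yields a lower bound on the retained mass, which Theorem 2 strengthens.

### 2.2 The Entropy–Likelihood Frontier

Our benchmark comes from Zhang et al. (2020). They identify tempering of whole sequences as the optimal trade-off between entropy and log-likelihood, and show that token-level temperatures cannot always reproduce it. Kempton and Burrell (2025) and Zenn and Geiping (2026) examine this mismatch between local and global normalization further.

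The closest quantitative results concern temperature sampling. Sima et al. (2026) bound the additive entropy loss of an online temperature rule by an instance-dependent drift parameter. They assume that token probabilities are bounded below and are unaffected by earlier samples. Papagiannis et al. (2026) bound the total variation distance between local and global tempering in terms of the variation of continuation partition functions. Our bounds are multiplicative, involve no parameter of the model, and allow arbitrary dependence on earlier tokens. We are not aware of an earlier sharp constant-factor comparison of truncation with this frontier.

## 3 Motivational Case Study

*If truncation keeps the most likely tokens, how can another sampler with the same entropy be much more likely?*

Two examples show what can happen. In both, $n\to\infty$ and $\ell=\log n$.

**Distribution A** has one token of probability $n^{-1/2}$ and $n$ tokens that share the remaining mass equally. Keeping the first token and $\ell\sqrt n$ others gives entropy $(\frac12+o(1))\ell$ and log-loss $(1+o(1))\ell$. A second sampler picks the first token with probability close to $\frac12$, and otherwise picks uniformly from all the rest. It has the same entropy and log-loss $(\frac34+o(1))\ell$. Truncation therefore loses a factor $4/3$. We will show that no distribution is worse.

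**Distribution B** has one token of probability $1-1/\ell$ and a tail of $n$ equal tokens. At any fixed $T>1$, the tail takes almost all of the heated mass, so the top-H budget is $(\alpha+o(1))\ell$. A prefix that gives the tail probability $w\in(0,1)$ contains $n^{1/T+o(1)}$ tokens and has entropy $(w/T+o(1))\ell$. Top-H thus samples the tail with limiting probability $\min\{1,\alpha T\}$. The threshold $T=1/\alpha$ seen here will turn out to govern all distributions.

## 4 Theoretical Foundation for the Price of Truncation

### 4.1 Formulation of the Problem

Write a next-token distribution as $p_1\ge\dots\ge p_n>0$, deleting tokens of probability zero. We assume $n\ge2$, since a step with $n=1$ contributes neither entropy nor loss. The **log-loss** of a distribution $r$ is
$$C_p(r)=-\sum_i r_i\log p_i=H(r)+D_{KL}(r\|p).$$
The heated distribution is $\tilde p_i\propto p_i^{1/T}$. We always evaluate a decoder under the unheated model.

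A **local decoder** is a map that assigns to each $p$ a sampling distribution $q$ on the same tokens. Given a model $P$ on texts of length $L$, applying the map at every step produces a law $Q$ on texts. The smallest log-loss available at entropy $h$ is
$$F_P(h)=\min\{C_P(R):H(R)\ge h\},$$
where $R$ ranges over all distributions on texts, with no computational restriction.

**Definition 1.** The *price* of a decoder on a class of models is the least $\kappa\in[1,\infty]$ such that $C_P(Q)\le\kappa F_P(H(Q))$ for every $P$ in the class.

Equivalently, the perplexity of the generated text is at most the optimal perplexity raised to the power $\kappa$. We consider three classes: **single tokens** ($L=1$), **independent tokens** (product distributions $P$), and **autoregressive models** (all $P$). Vocabularies are finite but arbitrary, as is $L$ in the last two classes.

### 4.2 An Inequality for Prefixes

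**Definition 2.** A distribution $q$ is a *$T$-prefix* of $p$ if, for some $k$ and some $Z>0$, the numbers $u_i=p_i^{1/T}/Z$ satisfy
$$q_i=u_i\ \ (i<k),\qquad 0<q_k\le u_k,\qquad q_i=0\ \ (i>k).$$
It is a *sharpening* of $p$ if $q_i/p_i$ is nonincreasing in $i$.

Top-$k$, top-$p$, min-$p$ and top-H at temperature $T$ all return $T$-prefixes. Every $T$-prefix of $p$ is a sharpening of $\tilde p$.

**Theorem 1.** *Let $T>0$ and let $q$ be a $T$-prefix of $p$. Then every distribution $r$ satisfies*
$$C_p(q)-C_p(r)\ \le\ T\,H(q)\left(1-\frac{H(r)}{C_p(q)}\right)_+ .\tag{1}$$

*Proof.* See Appendix A.1. ∎

### 4.3 Retained Mass and the Critical Temperature

The first consequence concerns the objective of ECMM.

**Theorem 2.** *Let $q$ be a sharpening of $p$ with $a=H(q)/H(p)>0$. Then*
$$D_{KL}(q\|p)\le-\log\|p\|_{1/a}.$$
*In particular, if $q$ is $p$ conditioned on its $k$ most likely tokens, then*
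$$p_1+\dots+p_k\ \ge\ \Big(\sum_i p_i^{1/a}\Big)^{a}.\tag{2}$$
*More generally, let $T>0$, let $q$ be a sharpening of $\tilde p$, and put $a=H(q)/H(\tilde p)$. Then every distribution $r$ satisfies*
$$C_p(q)-T\,H(q)\ \le\ C_p(r)-aT\,H(r).\tag{3}$$

*Proof.* See Appendix A.2. ∎

Equality holds in (2) for uniform $p$. Summing the entropy increments in the termination proof of Baghaei Potraghloo et al. (2025) gives the lower bound $e^{-(1-a)H(p)}$ on the same mass. Inequality (2) replaces $H(p)$ in that bound by the Rényi entropy of order $1/a$, which is never larger and can be arbitrarily smaller.

Inequality (3) says that the free energy of $q$ at temperature $T$ is at most the minimum free energy at temperature $aT$. In this sense an entropy budget lowers the effective temperature.

**Theorem 3.** *Let $T\ge1$ and let $q$ be any sharpening of $\tilde p$ with $H(q)\le\alpha H(\tilde p)$, such as the output of top-H. Then*
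$$C_p(q)\ \le\ (1-\alpha T)\,H(p)+\alpha T\,H(\tilde p)\ \le\ \max\{1,\alpha T\}\,H(\tilde p).\tag{4}$$
*Moreover, top-H satisfies $C_p(q)\le H(\tilde p)$ for every $p$ if and only if $T\le1/\alpha$.*

*Proof.* See Appendix A.3. ∎

## 5 Filled Top-H Decoding Method

Fix $\alpha\in(0,1)$. Top-H stops before the first token that would exceed its budget, so part of the budget can go unused. On a fair coin it uses none. Algorithm 1 spends the remainder on the boundary token. Here $H_{\mathrm b}$ denotes binary entropy.

> **Algorithm 1: Filled top-H**
>
> 1. Sort $\tilde p$. Let $\Gamma_k=\tilde p_1+\dots+\tilde p_k$, and let $q^k$ be $\tilde p$ conditioned on its first $k$ tokens.
> 2. Find the largest $k$ with $H(q^k)\le\alpha H(\tilde p)$. (Top-H returns $q^k$.)
> 3. Find $w\in[0,\tilde p_{k+1}/\Gamma_{k+1})$ with $(1-w)H(q^k)+H_{\mathrm b}(w)=\alpha H(\tilde p)$.
> 4. With probability $w$, emit token $k+1$. Otherwise sample from $q^k$.

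**Budget guarantee.** The left side in Step 3 is the entropy of the output. It is concave in $w$, at most the budget at $w=0$, and above the budget at the right endpoint, where it equals $H(q^{k+1})$. Hence the root exists, is unique, and can be found by scalar bisection. The range of $w$ ensures that the output is a $T$-prefix.

We call a local decoder **exact-budget** if $H(q)=\alpha H(\tilde p)$ for every $p$. Such a decoder may reweight tokens in any way.

## 6 Worst-Case Evaluation

### 6.1 Single Tokens

At $T=1$, a factor of $2$ is immediate. Conditioning on a set of mass $\Gamma\ge p_1$ gives loss $H(q)+\log(1/\Gamma)$, and each term is at most the optimum. Theorem 1 gives the sharp constant. Let
$$\rho(T)=\frac{4}{4-T}\quad(T\le2),\qquad \rho(T)=T\quad(T\ge2).$$

**Theorem 4.** *On single tokens, the following hold.*

*(a) For every $T>0$, a decoder that returns $T$-prefixes has price at most $\rho(T)$. No smaller constant holds for all such decoders.*

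*(b) Let $1\le T\le1/\alpha$. If $\alpha\le\frac12$, then top-H and filled top-H both have price exactly $\rho(T)$. If $\alpha>\frac12$, then filled top-H has price exactly $1/(1-\alpha(1-\alpha)T)$.*

*(c) For $T>1/\alpha$, the price of filled top-H lies between*
$$\frac{1-\alpha}{2-\alpha}\sqrt{\frac T\alpha}\qquad\text{and}\qquad\frac12+\sqrt{\frac14+\frac{(1-\alpha)T}{\alpha}}.$$

*Proof.* See Appendix A.4. ∎

The constant $\rho(1)=4/3$ comes from $t(1-t)\le\frac14$, as does the price of anarchy for routing with linear latencies (Roughgarden and Tardos, 2002). Our terminology is borrowed from that setting.

### 6.2 Independent Tokens

The competitor can now move entropy between positions.

**Theorem 5.** *Let $T\ge1$. On independent tokens, filled top-H has price exactly $1+(1-\alpha)T$. Every exact-budget decoder has at least this price, already on a vocabulary of two tokens. Top-H has price exactly $1+T$.*

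*Proof.* See Appendix A.5. ∎

### 6.3 Autoregressive Models

The competitor can now also choose which contexts to visit.

**Theorem 6.** *On autoregressive models, the price of any local decoder $p\mapsto q$ equals*
$$\sup_p\ \frac{C_p(q)}{H(q)},\tag{5}$$
*where a zero denominator gives $\infty$. For $T\ge1$, filled top-H has price exactly $\max\{1/\alpha,T\}$. Every exact-budget decoder has at least this price, already on a vocabulary of two tokens. Every local decoder with $H(q)\le\alpha H(\tilde p)$ has price at least $1/\alpha$.*

*Proof.* See Appendix A.6. ∎

On whole texts, the worst-case price of filled top-H is therefore forced by its budget. Replacing truncation with any other local reweighting cannot reduce it.

### 6.4 Discussions and Ablations

**Sensitivity to temperature.** Table 2 evaluates the prices at the default budget. The three classes meet at $T=1/\alpha=2.5$. This is also the highest temperature in the coherence study of Baghaei Potraghloo et al. (2025), so that study does not cross the threshold.

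| $T$ | Single token | Independent tokens | Autoregressive |
|---|---|---|---|
| 1.0 | 4/3 | 1.6 | 2.5 |
| 1.5 | 1.6 | 1.9 | 2.5 |
| 2.0 | 2.0 | 2.2 | 2.5 |
| 2.5 | 2.5 | 2.5 | 2.5 |

*Table 2: Exact prices of filled top-H at $\alpha=0.4$.*

**Other decoders.** By (5), each of the following has infinite autoregressive price.

- Top-$k$ has ratio $\log n/\log k$ on the uniform distribution with $n>k$ tokens.
- Top-$p$ and min-$p$ with parameters in $(0,1)$, as well as top-H, have zero entropy and positive loss on $(1-\varepsilon,\varepsilon)$ for small $\varepsilon$.
- Temperature sampling with $T<1$ has loss at least $\log2$ on $(\frac12,\frac1{2n},\dots,\frac1{2n})$, while its entropy tends to zero.

For top-H, the failure is confined to texts with little entropy per token. Adding one token raises entropy by at most $\log2$, so $\alpha H(\tilde p)<H(q)+\log2$. Summing (4) over steps gives, for $T\ge1$ and every model,
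$$C_P(Q)\le\max\{1/\alpha,T\}\,\big(H(Q)+L\log2\big).$$

**Solving ECMM exactly.** Since top-H approximates ECMM, one might expect an exact solver to be a better decoder. Its worst case is in fact worse, because it can spend the budget on very unlikely tokens to gain a negligible amount of mass.

**Theorem 7.** *Let $T=1$ and $\alpha<2/3$. A decoder that conditions on an optimal ECMM set has single-token price exactly $2$.*

*Proof.* See Appendix A.7. ∎

## 7 Conclusions

Truncating an unheated distribution costs at most a factor $4/3$ in log-loss against the best sampler of equal entropy. Over a whole text, top-H with a fractional boundary token stays within a factor $\max\{1/\alpha,T\}$ of the global optimum for every model and every $T\ge1$. No local rule spending the same budget has a better guarantee. The parameter $\alpha$ thus determines both the worst-case distance from the frontier and the range of temperatures over which that distance stays constant.

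## A Proofs of Theorems

Entropies and losses are in nats. For a single step we write $c=C_p(q)$ and $h=H(q)$. We use Gibbs' inequality in the form $H(r)\le-\sum_ir_i\log\pi_i$, valid whenever $\pi_i>0$ and $\sum_i\pi_i\le1$. It gives $c\ge h$ and $F_P(h)\ge h$.

We also use Theorem 3 of Baghaei Potraghloo et al. (2025): the entropy of a distribution conditioned on its $k$ most likely tokens is strictly increasing in $k$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\nu$ and $q$ be distributions on $\{1,\dots,n\}$, with $\nu$ positive and $q$ supported on $\{1,\dots,k\}$. Let $f_1\ge\dots\ge f_n>0$ satisfy $\sum_iq_i\log f_i=0$ and $\nu_if_i\le q_i$ for all $i<k$. Then every distribution $r$ satisfies*
$$H(r)\le C_\nu(r)-\sum_ir_i\log f_i .$$

*Proof.* Jensen's inequality gives $\sum_iq_i/f_i\ge1$. Since $f_i-f_k$ is nonnegative for $i<k$ and nonpositive for $i\ge k$,
$$\begin{aligned}
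\sum_i\nu_if_i&=f_k+\sum_i\nu_i(f_i-f_k)\\
&\le f_k+\sum_{i\le k}\frac{q_i}{f_i}(f_i-f_k)\\
&=1+f_k\Big(1-\sum_i\frac{q_i}{f_i}\Big)\le1 .
\end{aligned}$$
Apply Gibbs' inequality with $\pi_i=\nu_if_i$. ∎

*Proof of Theorem 1.* If $k=1$, then $q$ minimizes $C_p$ and (1) is trivial. If $H(r)\ge c$, then $C_p(r)\ge c$ and (1) is again trivial. Assume therefore that $k\ge2$ and $H(r)<c$.

We have $u_i\le u_1=q_1<1$ and $q_i\le u_i$ for all $i$. Hence $h'=-\sum_iq_i\log u_i$ satisfies $0<h'\le h\le c$. If $Th'\ge c$, then
$$c-C_p(r)\le c-H(r)=c\,(1-H(r)/c)\le Th\,(1-H(r)/c).$$

Otherwise put $\beta=c/(Th')>1$ and $f_i=(p_ie^c)^{\beta-1}$. The sequence $f$ is nonincreasing, and $\sum_iq_i\log f_i=0$ by the definition of $c$. Averaging $\log p_i=T\log u_i+T\log Z$ under $q$ gives $-c=-Th'+T\log Z$. Thus $p_ie^c=(u_ie^{h'})^T$, and
$$p_if_i=e^{-c}(u_ie^{h'})^{\beta T}=u_i^{c/h'}\le u_i .$$
Since $u_i=q_i$ for $i<k$, Lemma 1 applies with $\nu=p$. It gives $H(r)\le\beta C_p(r)-(\beta-1)c$. Rearranging,
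$$c-C_p(r)\le\frac{c-H(r)}{\beta}=Th'\Big(1-\frac{H(r)}c\Big)\le Th\Big(1-\frac{H(r)}c\Big).\qquad∎$$

### A.2 Proof of Theorem 2

In this subsection $\Gamma_k=p_1+\dots+p_k$, and $q^k$ is $p$ conditioned on its first $k$ tokens. The following level-set decomposition is standard. Wang et al. (2026) also apply it to samplers.

**Lemma 2.** *Every sharpening $q$ of $p$ is a mixture of $q^1,\dots,q^n$ and satisfies $H(q)\le C_p(q)\le H(p)$.*

*Proof.* Put $w_i=q_i/p_i$ and $w_{n+1}=0$. Then $q=\sum_k(w_k-w_{k+1})\Gamma_k\,q^k$. The coefficients are nonnegative, and summing over tokens shows that they add to one. Since $-\log p_i$ is nondecreasing, $C_p(q^k)\le C_p(p)=H(p)$ for each $k$. Finally, $C_p$ is linear. ∎

*Proof of Theorem 2.* Lemma 2 gives $a\le1$. Let $r^*_i\propto p_i^{1/a}$. For every $r$,
$$C_p(r)-aH(r)=a\,D_{KL}(r\|r^*)-\log\|p\|_{1/a}.\tag{6}$$
The distribution $r^*$ is a sharpening of $p$, so $\lambda=1-H(r^*)/H(p)$ is nonnegative. Theorem 1 with $T=1$, together with $C_p(q^k)\le H(p)$, gives
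$$C_p(q^k)-C_p(r^*)\le\lambda H(q^k)\qquad\text{for every }k.$$
Average over the mixture in Lemma 2. By concavity of entropy,
$$C_p(q)-C_p(r^*)\le\lambda H(q)=H(q)-aH(r^*).$$
By (6), this says $D_{KL}(q\|p)\le-\log\|p\|_{1/a}$. Since $D_{KL}(q^k\|p)=-\log\Gamma_k$, we obtain (2).

For (3) with $a>0$, apply this result and (6) with $\tilde p$ in place of $p$. For every $r$,
$$C_{\tilde p}(q)-H(q)\le C_{\tilde p}(r)-aH(r).$$
Multiply by $T$ and use the identity
$$C_p(q)-C_p(r)=T\big(C_{\tilde p}(q)-C_{\tilde p}(r)\big).\tag{7}$$
If $a=0$, then $q$ is the point mass on the first token, and (3) holds because $q$ minimizes $C_p$. ∎

### A.3 Proof of Theorem 3

We first record an example that is used in three lower bounds.

**Lemma 3 (Nearly certain steps).** *Fix $T\ge1$ and an integer $m\ge1$. Let $p^\varepsilon=(1-m\varepsilon,\varepsilon,\dots,\varepsilon)$ with $\varepsilon\to0$. Consider either an exact-budget decoder with $m=1$, or top-H with $m>1/\alpha$. Then $h>0$ for small $\varepsilon$, and*
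$$h\to0,\qquad c\ge(T-o(1))\,h,\qquad -\log p^\varepsilon_1=o(h).$$
*For top-H we also have $h\ge(\alpha-1/m-o(1))H(\tilde p)$.*

*Proof.* Put $\eta=\varepsilon^{1/T}$ and $\psi=\eta\log(1/\eta)$. In a heated prefix containing $j\ge1$ small tokens, each of them has probability $(1+o(1))\eta$. The prefix therefore has entropy $(j+o(1))\psi$. In particular, $H(\tilde p)=(m+o(1))\psi$. Each small token has loss $T\log(1/\eta)$, so the prefix has loss at least $(Tj-o(1))\psi$. For small $\varepsilon$, top-H keeps $j\ge\lceil\alpha m\rceil-1\ge1$ small tokens, which gives its bounds on $h$ and $c$.

For an exact-budget decoder with $m=1$, let $x$ be the smaller of its two probabilities. Then $H_{\mathrm b}(x)=h=(\alpha+o(1))\psi$, which forces $x=(\alpha+o(1))\eta$. Hence $c\ge xT\log(1/\eta)=(T+o(1))h$.

In both cases $h=\Theta(\psi)$, while $-\log p_1^\varepsilon=O(\varepsilon)=O(\eta)=o(\psi)$. ∎

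*Proof of Theorem 3.* For $T\ge1$, $p$ is a sharpening of $\tilde p$, so $H(p)\le H(\tilde p)$ by Lemma 2. Let $a=h/H(\tilde p)\le\alpha$. Taking $r=p$ in (3) gives
$$c\le H(p)+aT\big(H(\tilde p)-H(p)\big)\le H(p)+\alpha T\big(H(\tilde p)-H(p)\big).$$
The right side is at most $H(\tilde p)$ if $\alpha T\le1$, and at most $\alpha TH(\tilde p)$ otherwise. This proves (4).

If $\alpha T>1$, choose $m$ with $T(\alpha-1/m)>1$. By Lemma 3, top-H has $c>H(\tilde p)$ on $p^\varepsilon$ for small $\varepsilon$. ∎

### A.4 Proof of Theorem 4

**Upper bounds in (a) and (b).** Put $t=h/c\in[0,1]$ and $F=F_p(h)$. Theorem 1 and the bound $F\ge h$ give
$$F/c\ \ge\ \max\{\,1-Tt(1-t),\ t\,\}.\tag{8}$$
For $T\le2$, the first term is at least $1-T/4$. For $T\ge2$, the second term is at least $1/T$ when $t\ge1/T$. When $t\le1/T\le\frac12$, the first term is at least its value at $t=1/T$, which is $1/T$. Hence $c\le\rho(T)F$.

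For filled top-H with $1\le T\le1/\alpha$, Theorem 3 gives $c\le H(\tilde p)=h/\alpha$, so $t\ge\alpha$. If $\alpha>\frac12$, then (8) gives $F/c\ge1-T\alpha(1-\alpha)$.

**Lower bounds in (a) and (b).** Fix $\tau\in(0,1)$ with $T\tau\le1$, a number $\gamma\ge1$, and $0<\delta<\min\{T\tau,1-\tau\}$. Put $b=1-T\tau+\delta\in(0,1)$ and $\ell=\log n$, with $n\to\infty$. Let $p$ consist of three groups:

1. one token of probability $n^{-b}$;
2. $n$ tokens of probability $1/(n\ell)$ each;
3. $\lceil\ell n^\gamma\rceil$ tokens that share the remaining mass $1-o(1)$ equally.

For large $n$, these groups are in decreasing order of token probability.

Fix $s\in(\tau-\delta/T,1)$, and consider the heated prefix made of the first token and $\lceil n^s\rceil$ middle tokens. The ratio of the first token's weight to the total weight of the others is
$$n^{(1-b)/T-s+o(1)}=n^{\tau-\delta/T-s+o(1)}\to0 .$$
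This prefix therefore has entropy $(s+o(1))\ell$ and loss $(1+o(1))\ell$.

Let $r$ spread mass $\tau+\delta$ uniformly over the middle group and put the rest on the first token. Then
$$H(r)\ge(\tau+\delta)\ell,\qquad C_p(r)=\big((1-\tau-\delta)b+\tau+\delta+o(1)\big)\ell .$$
Suppose that a decoder has entropy $(\tau+o(1))\ell$ and loss $(1+o(1))\ell$ on these distributions. Then $r$ is a valid competitor for large $n$. Letting $n\to\infty$ and then $\delta\to0$ shows that the price is at least
$$\frac1{(1-\tau)(1-T\tau)+\tau}=\frac1{1-T\tau(1-\tau)}.\tag{9}$$

For (a), take $\gamma=1$ and the prefix with $s=\tau=\min\{\frac12,\frac1T\}$. Then (9) equals $\rho(T)$.

For (b), take the same $\tau$ if $\alpha\le\frac12$, and take $\tau=\alpha$ otherwise. In both cases $\alpha\le\tau\le1/T$. Set $\gamma=\tau/\alpha$. Heating with $T\ge1$ cannot reduce the mass of the least likely group, so $H(\tilde p)=(\gamma+o(1))\ell$ and the budget is $(\tau+o(1))\ell$.

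By monotonicity of prefix entropy, both versions of top-H stop between the prefixes with $s=\tau-\delta'$ and $s=\tau+\delta'$, for each small fixed $\delta'>0$ and all large $n$. Loss is also monotone along prefixes. Both decoders thus have entropy $(\tau+o(1))\ell$ and loss $(1+o(1))\ell$, and (9) matches the upper bound.

**Upper bound in (c).** Let $k$ be the last token used by filled top-H. There is a constant $g$ such that $q_i=e^g\tilde p_i$ for $i<k$ and $q_i\le e^g\tilde p_i$ for all $i$. Hence $K=D_{KL}(q\|\tilde p)$ lies in $[0,g]$.

Put $f_i=(p_ie^c)^{K/c}$. This sequence is nonincreasing, satisfies $\sum_iq_i\log f_i=0$, and is bounded by $e^K\le e^g$. Lemma 1 therefore applies with $\nu=\tilde p$. Let $r$ attain $F=F_p(h)$. By (7), $C_{\tilde p}(r)=h+K-(c-F)/T$, so
$$h\le H(r)\le C_{\tilde p}(r)-K+\frac{KF}{c}=h-\frac{c-F}{T}+\frac{KF}{c}.$$
Thus $c(c-F)\le TKF$. Lemma 2 gives
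$$K\le H(\tilde p)-h=\frac{1-\alpha}{\alpha}\,h\le\frac{1-\alpha}{\alpha}\,F.$$
The ratio $z=c/F$ therefore satisfies $z(z-1)\le(1-\alpha)T/\alpha$, which is the stated bound.

**Lower bound in (c).** Put $x=\sqrt{\alpha/T}$, so that $1/T<x<\alpha$. Define $\sigma\in(0,\alpha)$ by $\sigma+x(1-\sigma)=\alpha$, and let $b_0=\sigma+Tx(1-\sigma)>1$. Fix $b\in(1,b_0)$. Let $p$ have $\lceil n^\sigma\rceil$ equal tokens of total mass $1-n^{1-b}$, followed by $n$ tokens of probability $n^{-b}$.

The first group has heated weight $n^{\sigma(1-1/T)+o(1)}$, while $\lceil n^s\rceil$ tokens of the second group have heated weight $n^{s-b/T+o(1)}$. The latter dominates when $s>\sigma+(b-\sigma)/T$. This threshold lies strictly between $\sigma$ and $\alpha$. For $s\le1$ above it, the prefix has entropy $(s+o(1))\ell$ and loss $(b+o(1))\ell$.

Taking $s=1$ gives $H(\tilde p)=(1+o(1))\ell$. By monotonicity as before, filled top-H has entropy $(\alpha+o(1))\ell$ and loss $(b+o(1))\ell$.

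For small $\delta>0$, let $r$ be uniform within each group and put mass $x+\delta$ on the second. Its entropy is at least $(\alpha+\delta(1-\sigma))\ell$, and its loss is $(\sigma+(x+\delta)(b-\sigma)+o(1))\ell$. Let $n\to\infty$, then $\delta\to0$ and $b\to b_0$. The price is at least
$$\frac{b_0}{\sigma+x(b_0-\sigma)}=\frac{\sigma+\sqrt{\alpha T}\,(1-\sigma)}{\sigma+\alpha(1-\sigma)}\ \ge\ \frac{(1-\alpha)\sqrt{\alpha T}}{\alpha(2-\alpha)},$$
where the last step uses $0<\sigma<\alpha$. ∎

### A.5 Proof of Theorem 5

Set $a_0=\alpha$ for exact-budget decoders and $a_0=0$ for top-H.

**Upper bound.** Consider filled top-H or top-H, and let $P$ be the product of $p_{(1)},\dots,p_{(L)}$. Let $R$ attain $F_P(H(Q))$, and write $r_{(j)}$ for its marginals. Then
$$C_P(R)=\sum_jC_{p_{(j)}}(r_{(j)}),\qquad\sum_jH(r_{(j)})\ge H(R)\ge H(Q).$$
At each position the decoder retains a fraction $a\ge a_0$ of the heated entropy. Summing (3) over positions gives
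$$C_P(Q)-TH(Q)\le C_P(R)-a_0TH(Q).$$
Since $H(Q)\le H(R)\le C_P(R)$, we obtain $C_P(Q)\le(1+(1-a_0)T)\,C_P(R)$.

**Lower bound.** Consider any exact-budget decoder or top-H. On a fair coin it has entropy $a_0\log2$ and loss $\log2$. Take $p^\varepsilon$, $h$ and $c$ from Lemma 3. Let $P$ be one fair coin followed by
$$M=\big\lfloor(1-a_0)(\log2)/h\big\rfloor$$
independent copies of $p^\varepsilon$. Then $H(Q)\le\log2$. Since $h\to0$,
$$C_P(Q)=\log2+Mc\ge\big(1+(1-a_0)T-o(1)\big)\log2 .$$
Let $R$ toss the coin fairly and then always choose the most likely token. Its entropy is $\log2$, and its loss is $\log2+M\cdot o(h)=\log2+o(1)$. Letting $\varepsilon\to0$ proves the lower bound. For exact-budget decoders $m=1$, so the vocabulary has two tokens. ∎

### A.6 Proof of Theorem 6

**Upper bound in (5).** Let $\kappa$ be the supremum, and assume it is finite. Let $p_{(j)}$ and $q_{(j)}$ be the model and decoder distributions at step $j$, which depend on the preceding text. The chain rule gives
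$$C_P(Q)=\mathbb E_Q\sum_jC_{p_{(j)}}(q_{(j)})\le\kappa\,\mathbb E_Q\sum_jH(q_{(j)})=\kappa H(Q)\le\kappa F_P(H(Q)).$$

**Lower bound in (5).** Fix $p$ and the decoder's output $q$. Since $n\ge2$, some token $v$ has $p_v>0$ and $q_v\le\frac12$. Fix $\delta>0$. Choose a distribution $p'$ with $H(p')=h+\delta$ on a vocabulary of size $N\ge n$ that contains the tokens of $p$. Choose an integer $d$ with $2^{-d}\log N<\delta$.

Define $P$ as follows. The first $d$ tokens are drawn from $p$. If all of them equal $v$, every later token is drawn from $p'$. Otherwise every later token is drawn from $p$.

The decoder reaches the $p'$ branch with probability at most $2^{-d}$. By the chain rule,
$$C_P(Q)\ge(1-2^{-d})Lc,\qquad H(Q)\le L(h+2^{-d}\log N).$$
Let $R$ write $v$ in the first $d$ positions and then sample from $p'$. Then
$$H(R)=(L-d)(h+\delta),\qquad C_P(R)=d\log(1/p_v)+(L-d)(h+\delta).$$
For large $L$ we have $H(R)\ge H(Q)$. Letting $L\to\infty$ shows that the price is at least $(1-2^{-d})c/(h+\delta)$. Now let $d\to\infty$ and then $\delta\to0$. This proves (5), including the case $h=0$. If $n=2$ and $h<\log2$, we may take $N=2$.

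**Evaluation of the supremum.** For filled top-H, (4) and $h=\alpha H(\tilde p)$ give $c/h\le\max\{1/\alpha,T\}$. On a fair coin, every decoder with $h\le\alpha H(\tilde p)$ has $c/h\ge1/\alpha$. By Lemma 3, every exact-budget decoder has $c/h\ge T-o(1)$ on $(1-\varepsilon,\varepsilon)$. Both examples have $n=2$ and $h<\log2$. ∎

### A.7 Proof of Theorem 7

**Upper bound.** The singleton $\{1\}$ is feasible for ECMM, so an optimal set has mass $\Gamma\ge p_1$. Every distribution has loss at least $\log(1/p_1)$. Hence $c=h+\log(1/\Gamma)\le2F_p(h)$.

**Lower bound.** Choose $B<\log2$ and put $J=B/\alpha-\log2$. Since $\alpha<2/3$, we have $2J>B$ when $B$ is close enough to $\log2$. Let $\varepsilon=J/\log n$. Let $p$ have two large tokens of probability $(1-\varepsilon)/2$ and $n$ small tokens of probability $\varepsilon/n$. As $n\to\infty$, we have $H(p)\to\log2+J$, so the budget tends to $B$.

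A set containing both large tokens has all its renormalized probabilities at most $\frac12$. Its entropy is at least $\log2$, so it is infeasible for large $n$. A set containing neither has mass at most $\varepsilon<p_1$, so it is not optimal. An optimal set therefore consists of one large token and the greatest feasible number $j$ of small tokens.

With all $n$ small tokens the entropy would tend to $2J>B$. Hence $j<n$, and one more small token would exceed the budget. Adding a token of renormalized probability $w$ raises entropy by at most $H_{\mathrm b}(w)$, which tends to zero here. It follows that $h\to B$. Also $\Gamma\to\frac12$, so $c\to B+\log2$.

The uniform distribution on the two large tokens has entropy $\log2>h$ and loss tending to $\log2$. The price is thus at least $1+B/\log2$. Let $B\to\log2$. ∎

## B Limitations

For $T>1/\alpha$, we determine the single-token price of filled top-H only up to a factor depending on $\alpha$. For top-H as published, we determine it only when $\alpha\le\frac12$ and $1\le T\le1/\alpha$.

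All prices are worst-case quantities, and we have run no experiments. The single-token lower bounds need growing vocabularies, and trained models may be much closer to the frontier. Log-likelihood is also an imperfect measure of coherence, since very likely text can be judged poor by readers (Zhang et al., 2020). Finally, the price measures efficiency at the entropy that a decoder produces. It does not say which entropy is desirable: sampling from the model itself has price one.
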